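# A Short Convergence Proof for Decentralized Personalized Federated Learning with Hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

DFedHP [Li *et al.*, 2025] is a decentralized personalized federated learning algorithm in which each client runs local SGD on three blocks of parameters and averages two of them with its neighbors. Its main theorem bounds the average squared gradient over $T$ rounds by $\mathcal O(1/\sqrt T)$. We give a short, self-contained proof under the original smoothness, variance and gradient diversity assumptions. The proof has one lemma, treats the three blocks by the same computation, and needs only three of the ten constants in the smoothness assumption. It also shows that the spectral gap $1-\lambda$ enters only at order $\log^2T/T$. The bound holds once $T$ exceeds a threshold of order $(1-\lambda)^{-2}$, up to logarithms. Unequal initial values add a lower-order term, and the constant hidden in the original statement depends on the smoothness parameters. Examples show that none of these three qualifications can be dropped.

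## 1 Introduction

Personalized federated learning with partial models [Pillutla *et al.*, 2022] divides each client's parameters into a shared part and a personal part. In its decentralized form, gossip averaging takes the place of the server [Shi *et al.*, 2023]. DFedHP [Li *et al.*, 2025] shortens the messages by generating the shared part from a small hypernetwork. Each client then trains three blocks in turn: a personal part $v$, hypernetwork weights $\varphi$ and embeddings $z$. Theorem 1 of Li *et al.* states that this method approaches stationarity at rate $\mathcal O(1/\sqrt T)$ for non-convex losses.

However, a direct analysis has many errors to follow. Each block drifts during its local steps, two blocks disagree across clients, and each of these errors passes through the hypernetwork into the other gradients. Moreover, the assumptions give no Lipschitz bound for the $\varphi$-gradient as a function of $z$. One therefore cannot merge $\varphi$ and $z$ and apply an analysis for smooth shared parameters.

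We avoid this bookkeeping by viewing the whole network as one point of a weighted Euclidean space. Every gradient in a round is compared with the gradient at the round's averaged starting point, and one scalar bounds all of these differences. The contributions are as follows.

- We prove the DFedHP theorem from one elementary lemma and three short steps. The proof uses no chain rule through the hypernetwork, no induction over local steps and no powers of the mixing matrix.
- We add no cross-smoothness assumption. The lemma obtains a substitute from smoothness within each block, gradient diversity and the lower bound on the objective.
- We make the asymptotic statement explicit. For $\sqrt T/\log T\gtrsim(1-\lambda)^{-1}$, the leading term is free of $\lambda$, and both topology and initial disagreement enter at order $\log^2T/T$.

## 2 Related Work

**Partial Model Personalization.** Pillutla *et al.* [2022] analyze alternating and simultaneous updates with a server, and we use their scaling of the learning rates. Chen *et al.* [2023] obtain sharper rates for simultaneous updates. Their proof, which also covers client sampling, has six supporting lemmas and an induction over local steps. The closest decentralized analyses are those of DFedAlt [Shi *et al.*, 2023] and DFedPGP [Liu *et al.*, 2024]. All four works have two blocks and assume Lipschitz bounds across them. The proceedings version of Li *et al.* [2025] defers its proof to an appendix that it does not contain. We have not seen that appendix, so our comparison of proofs is with these earlier works.

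**Decentralized SGD.** Proving descent at the network average while controlling disagreement is standard [Lian *et al.*, 2017; Stich, 2019; Koloskova *et al.*, 2020], and our descent step is this argument. Takezawa *et al.* [2026] give a finer dependence on topology for jointly smooth losses. We also borrow the block-weighted norm of Nesterov [2012], the use of a consensus penalty from Yuan *et al.* [2016], and the idea of tolerating errors proportional to the optimality gap from Khaled and Richtárik [2023].

**Separate and Joint Smoothness.** The principle that regularity in each variable gives almost as much joint regularity goes back to Bernstein; see Krantz [1983]. The doubling argument that passes from second to first differences at the cost of a logarithm is also classical [Marchaud, 1927; Zygmund, 1945]. Our lemma adapts these ideas to the federated objective and is proved in full.

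## 3 Methodology

This section recalls the problem and the algorithm of Li *et al.* [2025].

### 3.1 Problem Setup

Client $i\in\{1,\dots,n\}$ has a loss $F_i(h,v)=\mathbb E_{\xi\sim\mathcal D_i}F_i(h,v;\xi)$, and a hypernetwork $h(\varphi,z)$ generates its shared weights. Write $f_i(\varphi,z,v)=F_i(h(\varphi,z),v)$ and $V=(v_1,\dots,v_n)$. The objective is

$$f(\varphi,z,V)=\frac1n\sum_{i=1}^n f_i(\varphi,z,v_i),\tag{1}$$

and it is bounded below by $F^*$. The letter $b$ ranges over the blocks $v,\varphi,z$, and $|\cdot|$ is the Euclidean norm.

### 3.2 DFedHP Algorithm

In round $t=1,\dots,T$, client $i$ starts from $(\varphi_i^t,z_i^t,v_i^t)$. It takes $K_v$, then $K_\varphi$, then $K_z$ steps of the respective forms

$$\begin{aligned}
v_i^{t,k+1}&=v_i^{t,k}-\eta_v\nabla_vf_i(\varphi_i^t,z_i^t,v_i^{t,k};\xi),\\
\varphi_i^{t,k+1}&=\varphi_i^{t,k}-\eta_\varphi\nabla_\varphi f_i(\varphi_i^{t,k},z_i^t,v_i^{t+1};\xi),\\
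z_i^{t,k+1}&=z_i^{t,k}-\eta_z\nabla_zf_i(\hat\varphi_i^{t,k},z_i^{t,k},v_i^{t+1};\xi).
\end{aligned}\tag{2}$$

Here $v_i^{t+1}=v_i^{t,K_v}$, and each step draws a fresh sample $\xi$. The round ends with the gossip step

$$(\varphi_i^{t+1},z_i^{t+1})=\sum_jw_{ij}\,(\varphi_j^{t,K_\varphi},z_j^{t,K_z}).$$

Sequential updating corresponds to $\hat\varphi_i^{t,k}=\varphi_i^{t,K_\varphi}$, while the original pseudocode prints $\hat\varphi_i^{t,k}=\varphi_i^{t,k+1}$. The proof covers both. We treat the initial values as fixed, conditioning on them if they are random.

## 4 Theoretical Analysis

This section gives the hypotheses of Li *et al.* [2025], followed by the convergence theorem.

**Definition 1 (Mixing Matrix).** The matrix $\mathbf W=[w_{ij}]\in[0,1]^{n\times n}$ is symmetric, satisfies $\mathbf W\mathbf 1=\mathbf 1$, and has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Put $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$.

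**Assumption 1 (Lipschitz Smoothness).** The maps $F_i$ and $h$ are continuously differentiable, and the following hold.

- (i) For each block $b$, $\nabla_bf_i$ is $L_b$-Lipschitz in that block.
- (ii) $\nabla_hF_i$ is $L_h$-Lipschitz in $h$ and $L_{hv}$-Lipschitz in $v$, and $\nabla_vF_i$ is $L_{vh}$-Lipschitz in $h$. For $b\in\{\varphi,z\}$, $\nabla_bh$ is $L_{hb}$-Lipschitz in $b$ and has norm at most $\gamma_b$.

The constants $L_b,L_h,\gamma_b$ are positive, and $\chi=\max\{L_{hv},L_{vh}\}/\sqrt{L_hL_v}$. We use part (ii) only to write down the original constants.

**Assumption 2 (Bounded Variance).** At every point, $\nabla_bf_i(\cdot\,;\xi)$ has mean $\nabla_bf_i$ and variance at most $\sigma_b^2$.

**Assumption 3 (Partial Gradient Diversity).** For $b\in\{\varphi,z\}$ and all $\varphi_i,z_i,V$,

$$\frac1n\sum_{i=1}^n|\nabla_bf_i(\varphi_i,z_i,v_i)-\nabla_bf(\varphi_i,z_i,V)|^2\le\delta_b^2 .$$

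Let $\bar\varphi^t,\bar z^t$ be the averages over clients. Stationarity is measured by

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\Big[\frac{\Delta^t_{\bar\varphi}}{L_\varphi}+\frac{\Delta^t_{\bar z}}{L_z}+\frac{\Delta^t_v}{L_v}\Big],\tag{3}$$

where

$$\Delta^t_{\bar\varphi}=|\nabla_\varphi f(\bar\varphi^t,\bar z^t,V^{t+1})|^2,\quad
\Delta^t_{\bar z}=|\nabla_zf(\bar\varphi^t,\bar z^t,V^{t+1})|^2,\quad
\Delta^t_v=\frac1n\sum_i|\nabla_vf_i(\varphi_i^t,z_i^t,v_i^t)|^2 .$$

The constants of the original theorem are

$$\begin{aligned}
\sigma_1^2&=\sum_{b\in\{\varphi,z\}}\frac{\chi^2L_vL_b+2K_b\gamma_b^2}{L_b^2}(\sigma_b^2+\delta_b^2),\\
\sigma_2^2&=\frac{\sigma_v^2(L_v+1)}{L_v^2}+\sum_{b\in\{\varphi,z\}}\frac{(\sigma_b^2+\delta_b^2)L_{hb}}{K_bL_b},\qquad
\sigma_3^2=\sum_{b\in\{\varphi,z\}}\frac{(\sigma_b^2+\delta_b^2)\gamma_b^2L_{hb}^2}{K_bL_b}.
\end{aligned}\tag{4}$$

We also put

$$\sigma^2=\sum_{b}\frac{\sigma_b^2}{K_bL_b},\qquad
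S=\sum_{b\in\{\varphi,z\}}\frac{\sigma_b^2+\delta_b^2}{L_b},\qquad
\kappa=\max_{b\in\{\varphi,z\}}\frac{L_b}{2K_b\gamma_b^2},\qquad
\Lambda=80+6\log_2T .$$

The initial gap and the initial disagreement are

$$D_1=f(\bar\varphi^1,\bar z^1,V^1)-F^*,\qquad c_1^2=\frac1n\sum_i\big(L_\varphi|\varphi_i^1-\bar\varphi^1|^2+L_z|z_i^1-\bar z^1|^2\big).$$

**Theorem 1 (Convergence of DFedHP).** *Let Assumptions 1–3 hold. Take $\eta_b=a_b/(L_bK_b\sqrt T)$ with constants $a_b>0$, put $a=\max_ba_b$, and let $T$ be large enough that*

$$\sqrt T\ge\frac{30a\Lambda}{1-\lambda}.\tag{5}$$

*Then*

$$\mathcal E_T\le\mathcal O\Big(\frac{D_1+\sigma^2}{\sqrt T}+\frac{\Lambda^2(S+c_1^2)}{(1-\lambda)^2\,T}\Big).\tag{6}$$

*In particular, if all clients start from the same $(\varphi,z)$, then*

$$\mathcal E_T\le\mathcal O\Big(\frac{D_1}{\sqrt T}+\frac{\kappa\,\sigma_1^2}{(1-\lambda)^2\sqrt T}+\frac{\sigma_2^2}{\sqrt T}+\frac{\sigma_3^2}{(1-\lambda)^2T}\Big).\tag{7}$$

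*For any other initialization, (7) holds for all sufficiently large $T$, provided $D_1+\sigma_1^2+\sigma_2^2>0$. The implied constants depend only on $a_v,a_\varphi,a_z$.*

**Remark 1 (Relation to the Original Statement).** Inequality (7) is Theorem 1 of Li *et al.* [2025], with the problem-dependent factor $\kappa$ of the hidden constant displayed. Condition (5) holds for all large $T$, and for every $T\ge1$ if $a\le(1-\lambda)/2400$. The bound (6) has a smaller order in $T$ in its topology term, and the $\sigma_3^2$ term in (7) turns out to be unnecessary.

**Remark 2 (Source of the Logarithm).** The logarithm pays for the absence of cross-smoothness. If the $\nabla f_i$ are jointly Lipschitz, our only lemma holds trivially with $\Lambda$ independent of $T$, and Appendix A.2 can be skipped.

The **Appendix** contains the complete proof.

## 5 Examples

This section shows that the lemma addresses a real difficulty and that the qualifications in Theorem 1 are needed. The proof does not use these examples. Each has two clients, scalar blocks and $K_b=1$. In the last three, $L_b=a_b=1$ and $\eta=T^{-1/2}$.

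**Cross-Smoothness Can Fail.** Let $h$ be $\varphi z\log(\varphi^2+z^2)$ times a smooth compactly supported cutoff equal to $1$ near the origin, and let $F_i=h+v^2/2$. The first derivatives and the pure second derivatives of $h$ are bounded, so Assumptions 1–3 hold. Yet $\nabla_\varphi f_i(0,z,v)=z\log z^2$ near $z=0$, which is not Lipschitz.

**The Factor $\kappa$.** Let $h=\gamma\cdot(\varphi,z)$, $F_i=|h|^2/(2\gamma^2)+v^2/2$ and $w_{ij}=1/2$. Start at zero, and add independent uniform signs to the $\varphi$-gradients. Then $\mathbb E(\bar\varphi^{t+1})^2=(1-\eta)^2\,\mathbb E(\bar\varphi^t)^2+\eta^2/2$, so $\mathcal E_T\sim1/(4\sqrt T)$ for every $\gamma$. Here $D_1=\sigma_2=\sigma_3=0$ and $\sigma_1^2=2\gamma^2=1/\kappa$. A factor of order $\kappa$ is therefore unavoidable in (7).

**Initial Disagreement.** Let $h=(\varphi,z)$ and $f_i=q(\varphi)$, where $q(x)=x^2/2$ for $x\ge0$ and $q(x)=x^2/4$ for $x\le0$. Use exact gradients and start from $\varphi_1^1=1$, $\varphi_2^1=-1$. The right side of (7) is zero. However, $\bar\varphi^2=-\eta/4$, so $\mathcal E_T>0$ for $T\ge2$.

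**The Threshold on $T$.** Fix $\beta\in(1/2,1)$, put $p=T^{-\beta}$, and let $w_{12}=p/2$, so that $1-\lambda=p$. Let $h=(\varphi,z)$ and $f_{1,2}=q(\varphi)\mp p\varphi$, where $q'(x)$ equals $x+2$, $-x$, $-1$, $x-4$ on $(-\infty,-1]$, $[-1,1]$, $[1,3]$, $[3,\infty)$ respectively. Use exact gradients and start at zero. Since $\delta_\varphi=p$, the right side of (7) is $\mathcal O(T^{-1/2})$.

At first the clients are at $\pm x_t$, where $x_{t+1}=\lambda((1+\eta)x_t+\eta p)$. They leave $[-1,1]$ within $\mathcal O(\sqrt T\log T)$ rounds. Each later round is a gradient step on $q$ up to an error $\mathcal O(p)=o(\eta)$. After $o(T)$ rounds the clients thus stay within $o(1)$ of $4$ and $-2$, and $\mathcal E_T\to q'(1)^2=1$. So, with constants independent of $\lambda$, the exponent $2$ in the threshold $T\gtrsim(1-\lambda)^{-2}$ cannot be lowered.

## 6 Conclusion

The convergence theorem for DFedHP follows from one gradient comparison, a scalar recursion for disagreement and the usual SGD descent inequality. The hypernetwork enters only through the blockwise smoothness of the composed losses. Under Assumptions 1–3 and the threshold (5), the same argument removes the spectral gap from the leading term.

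## Appendix: Proof of Theorem 1

### A.1 Notation

To prove (6), we may assume that every $a_b$ equals $a$. Indeed, replacing $L_b$ by $L_ba/a_b$ preserves Assumption 1 and changes both sides of (6) by factors depending only on the $a_b$. Put

$$\eta=\frac a{\sqrt T},\qquad \theta=\frac{\Lambda\eta}{1-\lambda},\qquad s_b^2=\frac{\sigma_b^2}{K_bL_b},\qquad \delta^2=\frac{\delta_\varphi^2}{L_\varphi}+\frac{\delta_z^2}{L_z},\qquad \zeta=\delta+s_\varphi+s_z .$$

By (5), $\theta\le1/30$ and $\eta\le1/2400$.

For a network state $X=(\varphi_i,z_i,v_i)_{i\le n}$, define

$$\|X\|^2=\frac1n\sum_i\big(L_\varphi|\varphi_i|^2+L_z|z_i|^2+L_v|v_i|^2\big),\qquad \mathcal F(X)=\frac1n\sum_if_i(\varphi_i,z_i,v_i).$$

Gradients of functions of $X$ are taken in this inner product, so $G=\nabla\mathcal F$ has entries $\nabla_bf_i/L_b$. Let $\Pi_b$ project onto block $b$ of all clients. Let $P$ replace each $(\varphi_i,z_i)$ by the average over clients, and put $Q=I-P$. These are commuting orthogonal projections. Assumption 3 gives $\|QG(Z)\|\le\delta$ whenever $Z=PZ$.

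Call a $C^1$ function $\psi$ *$\ell$-block-smooth* if each $\Pi_b\nabla\psi$ is $\ell$-Lipschitz along block $b$. By Assumption 1(i), $\mathcal F$ is $1$-block-smooth. For $d$ in a single block, integration along a segment gives

$$|\psi(X+d)-\psi(X)-\langle\nabla\psi(X),d\rangle|\le\tfrac\ell2\|d\|^2.\tag{8}$$

If $\psi\ge0$ everywhere, taking $d=-\Pi_b\nabla\psi(X)/\ell$ and summing over the three blocks gives

$$\|\nabla\psi\|^2\le6\ell\,\psi.\tag{9}$$

### A.2 Comparing Gradients

**Lemma 1.** *If $Z=PZ$, then for every $Y$,*

$$\|G(Y)-G(Z)\|\le\Lambda\|Y-Z\|+\sqrt{(\mathcal F(Z)-F^*+\delta^2)/T}.$$

*Proof.* We apply (9) twice, first to bound the growth of $G$ and then to bound its second differences.

The function $\mathcal F(X)-\frac1n\sum_if(\varphi_i,z_i,V)$ vanishes on the range of $P$. By Assumption 3, its gradient in the two shared blocks has norm at most $\delta$. Hence $\mathcal F(X)\ge F^*-\delta\|QX\|$, and

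$$\Phi(X)=\mathcal F(X)-F^*+\delta^2+\tfrac14\|QX\|^2$$

is nonnegative and $\frac32$-block-smooth. By (9), $\|\nabla\Phi\|\le3\sqrt\Phi$, so $\sqrt\Phi$ is $\frac32$-Lipschitz. Since $G(X)=\nabla\Phi(X)-\frac12Q(X-Z)$,

$$\|G(X)\|\le3\sqrt{\Phi(Z)}+5\|X-Z\|\quad\text{for all }X.\tag{10}$$

Next let $d$ lie in a single block. The function $\psi(X)=\mathcal F(X+2d)-2\mathcal F(X+d)+\mathcal F(X)+\|d\|^2$ is $4$-block-smooth. By (8) applied to $\mathcal F$ at $X+d$, it takes values in $[0,2\|d\|^2]$. So (9) gives

$$\|G(X+2d)-2G(X+d)+G(X)\|\le7\|d\|.$$

Applying this with $2^jd$ in place of $d$ shows that $A_j=2^{-j}\big(G(X+2^jd)-G(X)\big)$ satisfies $\|A_{j+1}-A_j\|\le\frac72\|d\|$.

Put $r=\|Y-Z\|$ and $m=\lceil\log_2(18\sqrt T)\rceil\le6+\frac12\log_2T$. If $\|X-Z\|\le r$ and $\|d\|\le r$, then bounding $A_m$ by (10) yields

$$\|G(X+d)-G(X)\|=\|A_0\|\le\tfrac72mr+5r+2^{-m}\big(10r+6\sqrt{\Phi(Z)}\big)\le\tfrac13\Big(\Lambda r+\sqrt{\Phi(Z)/T}\Big).$$

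Pass from $Z$ to $Y$ one block at a time and add the three bounds. ∎

### A.3 Proof of the Theorem

Write $\|U\|_E=(\mathbb E\|U\|^2)^{1/2}$ for a random vector $U$. By (10) and Assumption 2, all expectations below are finite.

Let $X^t$ be the state at the start of round $t$, and put $Z^t=PX^t$. Let $Y_0=X^t,Y_1,\dots,Y_K$ be the states during the $K=K_v+K_\varphi+K_z$ local steps. Let $\mathcal Y_t$ be the finite family of random states formed by taking each block from one of the $Y_k$. A step on block $b$ reads

$$Y_{k+1}=Y_k-\frac\eta{K_b}\big(\Pi_bG(\hat Y_k)+N_k\big).\tag{11}$$

The evaluation point $\hat Y_k\in\mathcal Y_t$ is determined by the past; for sequential updates it is $Y_k$. The noise $N_k$ lies in block $b$, has conditional mean zero, and satisfies $\|N_k\|_E^2\le K_bs_b^2$. By Definition 1, the gossip step gives $Z^{t+1}=PY_K$ and $\|QX^{t+1}\|\le\lambda\|QY_K\|$.

Extending the notation $D_1,c_1$, define

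$$D_t=\mathbb E\mathcal F(Z^t)-F^*\ge0,\qquad c_t=\|QX^t\|_E,\qquad g_t=\|PG(Z^t)\|_E,$$

$$e_t=\Lambda\max_{Y\in\mathcal Y_t}\|Y-Z^t\|_E+\sqrt{(D_t+\delta^2)/T}.$$

Since $\|PY-Z^t\|\le\|Y-Z^t\|$, Lemma 1 shows that $e_t$ bounds every gradient error in the round:

$$\|G(Y)-G(Z^t)\|_E\le e_t,\qquad\|G(PY)-G(Z^t)\|_E\le e_t\qquad(Y\in\mathcal Y_t).\tag{12}$$

Let $c,g,e$ be the root mean squares of $c_t,g_t,e_t$ over $1\le t\le T$, and let $D=\max_{t\le T}D_t$.

**Step 1: Movement.** By (11), the first $j\le K_b$ steps on block $b$ move it by $-\eta\frac j{K_b}\Pi_bG(Z^t)$ plus a remainder. By (12) and the orthogonality of the noise terms, the remainder has $\|\cdot\|_E$-norm at most $\eta(e_t+s_b)$. Combine the blocks, using $\|G(Z^t)\|_E\le g_t+\delta$, $\|QG(Z^t)\|\le\delta$ and $Q\Pi_v=0$. This gives

$$\max_{Y\in\mathcal Y_t}\|Y-Z^t\|_E\le c_t+\eta(g_t+3e_t+\zeta+s_v),\qquad c_{t+1}\le\lambda c_t+\eta(2e_t+\zeta).$$

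Take root mean squares over $t$. The triangle inequality in $\mathbb R^T$ yields

$$e\le\Lambda c+\Lambda\eta(g+3e+\zeta+s_v)+\frac{\sqrt D+\delta}{\sqrt T},\qquad(1-\lambda)c\le\frac{c_1}{\sqrt T}+\eta(2e+\zeta).$$

Eliminating $c$ and using $\Lambda\eta\le\theta$, we get

$$e\le\theta(g+5e)+\sqrt{D/T}+\omega,\qquad\text{where}\quad\omega=2\theta\zeta+\Lambda\eta s_v+\frac{\Lambda c_1}{(1-\lambda)\sqrt T}+\frac\delta{\sqrt T}.$$

Since $5\theta\le1/6$, it follows that

$$e^2\le5\big(\theta^2g^2+D/T+\omega^2\big).\tag{13}$$

**Step 2: Descent.** For a step on block $b$, put $\alpha=\eta/K_b\le1$, $u=\Pi_bPG(PY_k)$ and $\hat u=\Pi_bPG(\hat Y_k)$. By (12), both $u$ and $\hat u$ are within $e_t$ of $\Pi_bPG(Z^t)$ in $\|\cdot\|_E$. The increment $PY_{k+1}-PY_k=-\alpha(\hat u+PN_k)$ lies in one block, so (8) gives

$$\begin{aligned}
\mathbb E\mathcal F(PY_{k+1})-\mathbb E\mathcal F(PY_k)
&\le-\alpha\,\mathbb E\langle u,\hat u\rangle+\tfrac{\alpha^2}2\big(\|\hat u\|_E^2+K_bs_b^2\big)\\
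&\le\tfrac\alpha2\big(\|u-\hat u\|_E^2-\|u\|_E^2+\eta s_b^2\big)\\
&\le\tfrac\alpha2\big(5e_t^2-\tfrac12\|\Pi_bPG(Z^t)\|_E^2+\eta s_b^2\big).
\end{aligned}$$

The last line uses $\|u-\hat u\|_E\le2e_t$ and $\|\Pi_bPG(Z^t)\|_E^2\le2\|u\|_E^2+2e_t^2$. Summing over the steps of the round,

$$D_{t+1}\le D_t-\tfrac\eta4g_t^2+8\eta e_t^2+\tfrac{\eta^2}2\sigma^2.\tag{14}$$

**Step 3: Combining the Bounds.** Put

$$B=\frac{D_1}{\eta T}+8e^2+\frac{\eta\sigma^2}2 .$$

The partial sums of (14) give $D\le\eta TB$, and the full sum gives $g^2\le4B$. By (13),

$$8e^2\le40(4\theta^2+\eta)B+40\omega^2\le\tfrac12B+40\omega^2 .$$

Hence $B\le2D_1/(\eta T)+\eta\sigma^2+80\omega^2$.

The state $PY_{K_v}$ has entries $(\bar\varphi^t,\bar z^t,v_i^{t+1})$. The $t$-th term of (3) therefore equals

$$\|(\Pi_\varphi+\Pi_z)PG(PY_{K_v})\|_E^2+\|\Pi_vPG(Y_0)\|_E^2,$$

which is at most $2g_t^2+4e_t^2$ by (12). Thus

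$$\mathcal E_T\le2g^2+4e^2\le9B\le\frac{18D_1}{\eta T}+9\eta\sigma^2+720\,\omega^2 .$$

Substituting $\eta=a/\sqrt T$ and using $\delta^2\le\zeta^2\le3S$, $s_v^2\le\sigma^2$ and $\Lambda^2=\mathcal O(\sqrt T)$ proves (6).

Finally, (4) gives $S\le\kappa\sigma_1^2$ and $\sigma^2\le\sigma_2^2+S$. Together with $\Lambda^2=\mathcal O(\sqrt T)$, these turn (6) into (7) when $c_1=0$. When $c_1>0$, the extra term is $o(T^{-1/2})$, so it is absorbed for large $T$ provided $D_1+\sigma_1^2+\sigma_2^2>0$. ∎
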